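# OPTIMISTIC GRADIENT CFR HAS WORST-CASE RATE $T^{-7/8}$ AND A CUBE-ROOT STEP-SIZE THRESHOLD

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

This paper determines the worst-case behavior of optimistic gradient descent-ascent run on counterfactual values at each information set (Behavioral OGDA) in two-player zero-sum extensive-form games. Its last iterate was recently shown to converge below a step-size threshold that depends on an unknown equilibrium. We show that no inverse-polynomial function of the game size can replace this threshold. For every step size $\eta\le1$, there is a game of size $\operatorname{polylog}(1/\eta)$ in which the method, started from the uniform profile, cycles forever, and even its average stays away from equilibrium. We prove matching upper bounds, up to factors polynomial in the game size. The threshold scales as the cube root of the smallest positive equilibrium reach probability, the limiting exploitability of the average is of order $\eta^7$ in the worst case, and the optimally tuned rate is $T^{-7/8}$. This improves the $T^{-3/4}$ guarantee of optimistic counterfactual regret minimization and separates the method from sequence-form OGDA, whose rate is $T^{-1}$.

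## 1 INTRODUCTION

This paper determines how much optimistic gradient descent-ascent (OGDA) loses when it is decomposed over the information sets of an extensive-form game (EFG). Counterfactual regret minimization (CFR) runs a separate learner at each information set (Zinkevich et al., 2007). Optimistic methods on the sequence form update the whole strategy jointly. With a step size set from the size and payoff range of the game, they converge at rate $1/T$ on average and also converge in the last iterate (Rakhlin & Sridharan, 2013; Farina et al., 2019b; Lee et al., 2021).

Both guarantees weaken under the decomposition. Farina et al. (2019a) obtained the rate $T^{-3/4}$ for optimistic CFR and observed that local updates lose the cancellation behind $1/T$. Anonymous (2027) proved last-iterate convergence of Behavioral OGDA, which is CFR with OGDA as the local learner. Their threshold depends on the smallest positive realization probability $\rho$ and the smallest positive dual slack $\delta$ of an equilibrium, and its constants grow exponentially with depth. These results leave open whether the losses belong to the algorithm or to its analysis.

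We show that the algorithm does suffer both losses, and we find their exponents (Table 1).

- **Rate.** The optimally tuned worst-case rate is $T^{-7/8}$.
- **Threshold.** The last iterate converges for $\eta\le\min\{\rho^{1/3},\delta^{1/4}\}/\operatorname{poly}(n)$, where $n$ is the size of the game. The exponent $1/3$ is optimal.
- **Cycling.** For an absolute $c>0$, the method can cycle from the uniform profile with step sizes as small as $2^{-n^c}$.

Table 1: Guarantees for payoffs in $[-1,1]$, omitting factors polynomial in $n$. The dagger marks constants that may be exponential in the depth.

| Reference | Method | Step size for last-iterate convergence | Worst-case average rate |
|---|---|---|---|
| Rakhlin & Sridharan (2013); Lee et al. (2021) | Sequence-form OGDA | $1$ | $T^{-1}$ |
| Farina et al. (2019a)† | Stable-predictive CFR | not given | $T^{-3/4}$ |
| Anonymous (2027)† | Behavioral OGDA | $\min\{\rho,\delta^{1/2}\}$ | not given |
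| This work | Behavioral OGDA | $\min\{\rho^{1/3},\delta^{1/4}\}$, tight in $\rho$ | $T^{-7/8}$, tight |

## 2 RELATED LITERATURE

The closest work is Anonymous (2027). From it we take the device of weighting local regrets by equilibrium reach and charging the remaining information sets to dual slacks. We also use its argument for uniqueness of the limit. Our Lemma B.3 plays the role of its Lemmas B.5 and B.16, with a different proof that avoids exponential constants.

Other local learners have other guarantees. Scale-invariant regret matching attains a game-dependent $O(1/T)$ rate when some equilibrium reaches every information set (Zhang et al., 2025; Sullins & Kash, 2026). Clairvoyant CFR comes within a logarithm of $1/T$ by using inner fixed-point iterations (Farina et al., 2023), and specially designed learners have constant regret in general games (Liu et al., 2026). Our lower bound concerns the plain projected optimistic update.

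Our upper bound refines the variation-based regret bounds of Syrgkanis et al. (2015). Higher-order differences were used by Daskalakis et al. (2021) for Optimistic Hedge, whose updates are smooth. Euclidean projection is not smooth, and its corners determine our exponents. Feng et al. (2023) showed that OGDA can diverge when payoffs vary periodically. Our game is fixed, and the variation comes from the players' own deeper information sets.

## 3 PRELIMINARIES

**Extensive-form games.** A *game* is a finite two-player zero-sum EFG with perfect recall, at most $n$ histories ($n\ge2$), and payoffs in $[-1,1]$. The index $I$ ranges over the information sets of both players. A behavioral profile $\sigma$ assigns a distribution $\sigma_I$ to each $I$. Its *realization pair* $Z=(Z_1,Z_2)$ records the product $Z_I$ of the acting player's own probabilities on the way to $I$, and $Z_{Ia}=Z_I\sigma_{Ia}$. Realization pairs form a polytope, and player 1's utility $U(Z_1,Z_2)$ is affine in each argument.

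**Exploitability.** Define
$$G(Z,z)=U(z_1,Z_2)-U(Z_1,z_2),\qquad \operatorname{Expl}(Z)=\max_zG(Z,z).$$
Then $G(Z,z)=-G(z,Z)$, and the Nash equilibria are the profiles with zero exploitability.

**Counterfactual values.** Let $\mathcal C(Ia)$ contain the acting player's next information sets after action $a$ at $I$. Let $\ell_{Ia}(Z)$ be the sum of that player's terminal payoffs that follow $(I,a)$ with no further own move, weighted by chance and opponent probabilities. This is affine in $Z$. Counterfactual values are defined by
$$v_{Ia}(\sigma)=\ell_{Ia}(Z)+\sum_{J\in\mathcal C(Ia)}\langle\sigma_J,v_J(\sigma)\rangle,\tag{1}$$
and satisfy $\|v_I\|\le n$. For a profile $\zeta$ with realization pair $z$, the performance-difference identity (Anonymous, 2027, Lemma B.18) states that
$$G(Z,z)=\sum_Iz_I\langle v_I(\sigma),\zeta_I-\sigma_I\rangle.\tag{2}$$

**Margins.** A game has *margin* $(\rho,\delta)\in(0,1]^2$ if some realization pair $z$ satisfies
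$$G(Z,z)\ge\delta\max_{I:\,z_I<\rho}Z_I\quad\text{for every }Z,\tag{3}$$
where an empty maximum is zero. Every game has a margin. For a strictly complementary equilibrium $z$, the gap $G(Z,z)$ is the inner product of $Z$ with the dual slacks (Anonymous, 2027, Lemma B.15). Hence the parameters of that paper, with $\delta$ capped at one, satisfy (3).

## 4 ALGORITHM

Let $\Pi$ denote Euclidean projection onto the relevant simplex. Behavioral OGDA with step size $\eta$ starts from $\sigma^0=\bar\sigma^0$ and iterates
$$f_I^t=\eta v_I(\sigma^t),\qquad\bar\sigma_I^{t+1}=\Pi(\bar\sigma_I^t+f_I^t),\qquad\sigma_I^{t+1}=\Pi(\bar\sigma_I^{t+1}+f_I^t).\tag{4}$$
We write $Z^t$ for the realization pair of $\sigma^t$, and $\widehat Z^T=\frac1T\sum_{t=0}^{T-1}Z^t$ for the usual CFR average. The *speed* at $I$ is $r_{I,t}=\|\bar\sigma_I^{t+1}-\bar\sigma_I^t\|$.

## 5 COMPARISON WITH SEQUENCE-FORM OGDA

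This section explains the exponents informally. An optimistic learner pays for prediction errors and earns negative regret by moving. In sequence form, both effects are measured on the current realization plan, so they can be compared directly. In behavioral form, (2) weights the earnings by the comparator's reach, which can be far smaller than the current reach.

Consider an information set with equilibrium reach $\rho$ that is occasionally reached with probability near one. During such a burst, its strategy can oscillate at speed $\eta$ for $1/\eta$ steps. In the units of $f$, this earns only $\rho\eta$. The burst can drive another strategy into the boundary of its simplex, which changes the slope of its parent's value by $\eta^2$. This corner can make the parent put probability $\eta^2$, for one step, on an action that is worse by $\eta^2$. The cost is $\eta^4$.

The two effects balance at $\rho=\eta^3$. Bursts then occupy a fraction $\rho$ of the time, so they recur every $\eta^{-4}$ steps. Each causes regret $\eta^3$ in payoff units, which gives average regret $\eta^7$.

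## 6 THRESHOLDS AND RATES

### 6.1 Main Theorems

In each statement, $K$ is a sufficiently large absolute constant.

**Theorem 6.1 (Cube-root threshold).** *Suppose that the game has margin $(\rho,\delta)$ and that $0<\eta\le n^{-K}\min\{\rho^{1/3},\delta^{1/4}\}$. From every initial profile, $\sigma^t$ approaches the set of Nash equilibria, $Z^t$ converges to a single Nash realization pair, and $\operatorname{Expl}(\widehat Z^T)\le4n/(\eta T)$ for all $T$.*

**Theorem 6.2 (Bound without a margin).** *For every game, initial profile, horizon $T$, and $0<\eta\le n^{-K}$,*
$$\operatorname{Expl}(\widehat Z^T)\le\frac{4n}{\eta T}+n^K\eta^7.$$

**Theorem 6.3 (Cycling at every step size).** *Let $0<\eta\le1$ and $\Lambda=\log_2(4/\eta)$. There is a game with at most $\Lambda^K$ histories, two actions per information set, and margin $(\eta^3\Lambda^{-K},\eta\Lambda^{-K})$, in which the run from the uniform profile is eventually periodic and satisfies*
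$$\limsup_{t\to\infty}\operatorname{Expl}(Z^t)\ge\Lambda^{-K},\qquad\operatorname{Expl}(\widehat Z^T)\ge\eta^7\Lambda^{-K}\quad\text{for all }T\ge\eta^{-8}\Lambda^K.$$

Letting $\eta\to0$ shows that Theorem 6.1 fails if $1/3$ is replaced by a smaller exponent, and that Theorem 6.2 fails if $7$ is replaced by a larger one.

**Corollary 6.4 (Worst-case rate).** *Let $\mathcal E(n,T)$ be the infimum over $\eta\in(0,1]$ of the worst value of $\operatorname{Expl}(\widehat Z^T)$ over games with at most $n$ histories, starting from the uniform profile. If $n\ge\log_2^K(4T)$, then*
$$T^{-7/8}\log_2^{-K}(4T)\le\mathcal E(n,T)\le n^KT^{-7/8}.$$

*Proof.* The upper bound is Theorem 6.2 with $\eta=n^{-O(1)}T^{-1/8}$. If $T$ is in the range of Theorem 6.3, then $\eta\ge T^{-1/8}$, and that theorem gives the lower bound. Otherwise $\eta\le T^{-1/8}\log_2^{O(1)}(4T)$. In that case, take a single decision with payoffs $0$ and $1$. The worse action has probability at least $(1-\eta(t+1))/2$ at time $t$, and $1/2$ at time zero. Hence $\operatorname{Expl}(\widehat Z^T)=\Omega(\min\{1,1/(\eta T)\})$. □

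### 6.2 Proof Sketch of Theorems 6.1 and 6.2

Both theorems follow from one inequality, proved in Appendix B. Let $M=\sum_{t<T}\sum_I(Z_I^tr_{I,t})^2$.

**Lemma 6.5 (Cubic error bound).** *There is $C=n^{O(1)}$ such that, for $\eta\le n^{-K}$ and all $z$ and $T$,*
$$\eta\sum_{t<T}G(Z^t,z)+\frac18\sum_{t<T}\sum_Iz_Ir_{I,t}^2\le2n+C\eta^3M.$$

We first bound local regret by second differences of the values. These are large when a strategy hits the boundary, but each collision uses up speed, so their contributions telescope. A maximal inequality controls the speeds at unreached information sets. A margin then absorbs the term $C\eta^3M$. Without one, a logarithmic barrier supplies a margin of order $(\eta^3,\eta^4)$ with additive error of order $\eta^7$.

### 6.3 Proof Sketch of Theorem 6.3

We nest $k\approx3\log_2(1/\eta)$ oscillators, each played only after one action of the previous oscillator. Their phases satisfy $\phi_{j+1}\approx\phi_j+\sin\phi_j$. The last oscillator therefore has average reach about $2^{-k}$, but has reach near one once per period. Two further decisions turn this burst into the one-step error of Section 5, and the error restores the amplitude lost during the period. Fixed-point arguments close the orbit exactly and connect the uniform profile to it. Appendix C gives the full proof.

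## 7 CONCLUSION

Decomposing OGDA over information sets changes its worst-case exponent from $1$ to $7/8$, and it introduces a threshold of order $\rho^{1/3}$. The lower bounds concern a common constant step size. Their games depend on $\eta$ and have tuned payoffs, and we do not claim that the cycles attract nearby runs. It remains open whether the exponent of $\delta$ is optimal, and whether a single fixed tree admits cycles at arbitrarily small step sizes.

## A NOTATIONS

This notation applies to Appendix B. Appendix C introduces its own.

**Polynomial factors.** We write $X\lesssim Y$ if $X\le n^{O(1)}Y$ with an absolute exponent. The constant $K$ is chosen after these exponents, so a term $\eta X$ on the right can be absorbed into the left. Unrolling a tree recursion whose coefficients are action probabilities costs only a polynomial factor, because each information set occurs once with weight at most one.

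**Truncation.** Fix $T$. Set $g^t=\eta\ell(Z^t)$ for $0\le t<T$, and set $f^t=g^t=0$ at all other integer times. Run the projections in (4) for all $t\in\mathbb Z$, with $\sigma^t=\bar\sigma^t=\sigma^0$ for $t\le0$. This leaves the run unchanged through time $T$. Sums over $t$ now range over $\mathbb Z$, have finitely many nonzero terms, and are invariant under index shifts. At all times,
$$f_{Ia}^t=g_{Ia}^t+\sum_{J\in\mathcal C(Ia)}\langle\sigma_J^t,f_J^t\rangle.\tag{5}$$

**Differences.** Write $\Delta x^t=x^t-x^{t-1}$. With Euclidean norms over all information sets, define
$$\varphi_t=\|\Delta f^t\|,\qquad\beta_t=\varphi_t+\varphi_{t-1}+\varphi_{t-2},\qquad\Gamma=\sum_t\|\Delta g^t\|^2,\qquad\Theta=\sum_t\|\Delta^2f^t\|^2.$$

**Local movements.** At a fixed information set, we drop the subscript $I$ and put
$$d^t=\bar\sigma^{t+1}-\bar\sigma^t,\quad e^t=\sigma^t-\bar\sigma^t,\quad b^t=d^t-e^t,\quad c^t=d^t-e^{t+1},\quad S^t=\operatorname{supp}\bar\sigma^{t+1}.$$
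Firm nonexpansiveness of projection gives
$$r_t=\|d^t\|\le n\eta,\qquad\|b^t\|\le\varphi_t,\qquad\|e^{t+1}\|^2+\|c^t\|^2\le r_t^2.\tag{6}$$
For every distribution $\zeta$, the standard optimistic inequality (Rakhlin & Sridharan, 2013; Anonymous, 2027, Lemma B.19) is
$$\langle f^t,\zeta-\sigma^t\rangle\le\tfrac12\|\zeta-\bar\sigma^t\|^2-\tfrac12\|\zeta-\bar\sigma^{t+1}\|^2+\langle\Delta f^t,b^t\rangle-\tfrac12\|b^t\|^2-\tfrac12\|e^t\|^2.\tag{7}$$
Its last three terms sum to at most $\varphi_t^2/2$.

## B PROOFS FOR THEOREMS 6.1 AND 6.2

### B.1 Proof of Theorems 6.1 and 6.2

Suppose that $z$ satisfies (3) with $\xi\ge0$ subtracted from the right side, and that
$$\rho\ge16C\eta^3,\qquad\delta\ge2Cn^3\eta^4.\tag{8}$$
Split $M$ according to whether $z_I\ge\rho$. Using $r_{I,t}\le n\eta$ and then Lemma 6.5,
$$2C\eta^3M\le\frac18\sum_{t,I}z_Ir_{I,t}^2+\eta\delta\sum_{t=0}^{T-1}\max_{I:\,z_I<\rho}Z_I^t\le2n+C\eta^3M+\eta\xi T.$$
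Thus $C\eta^3M\le2n+\eta\xi T$. A second application of Lemma 6.5, with a best response to $\widehat Z^T$ as comparator, yields
$$\operatorname{Expl}(\widehat Z^T)\le\frac{4n}{\eta T}+\xi.\tag{9}$$

For Theorem 6.2, take equality in (8). As in the central path of interior-point methods, give each player the concave bonus $2\rho\delta\sum_I\log(Z_I+\rho)$, summed over that player's information sets. Let $z$ be a saddle point of the resulting convex-concave problem. First-order optimality gives
$$G(Z,z)=-G(z,Z)\ge2\rho\delta\sum_I\frac{Z_I-z_I}{z_I+\rho}\ge\delta\max_{I:\,z_I<\rho}Z_I-2n\rho\delta.$$
Hence (9) holds with $\xi=2n\rho\delta\lesssim\eta^7$.

For Theorem 6.1, the hypothesis implies (8), and we take $\xi=0$. This gives the rate, and it bounds $M$ uniformly in $T$. By (10) and Lemma B.3 below, the untruncated run satisfies $\sum_t\varphi_t^2<\infty$ and $r_{I,t}\to0$. In particular, $\sigma^t-\bar\sigma^t\to0$. By (2) and Lemma B.5(a),
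$$\eta\operatorname{Expl}(Z^t)\lesssim\varphi_t+\sum_Ir_{I,t-1}\to0.$$
So every accumulation point is an equilibrium, and compactness gives convergence to the equilibrium set.

Let $\zeta$ be an accumulation point, with realization pair $z$. Put $\Phi_t=\frac12\sum_Iz_I\|\zeta_I-\bar\sigma_I^t\|^2$. Since $G(Z^t,z)\ge0$, equations (2) and (7) give $\Phi_{t+1}\le\Phi_t+n\varphi_t^2$. Therefore $\Phi_t$ converges, and its limit is zero along a subsequence. Thus $\sigma_I^t\to\zeta_I$ whenever $z_I>0$. Induction on depth gives $Z^t\to z$. □

### B.2 Proof of Lemma 6.5

Multiply the inequality of Lemma B.1 by $z_I\le1$, sum over $I$, and apply (2) and Lemma B.2. The resulting term $n^{O(1)}\eta^2$ is at most $n$. □

**Lemma B.1 (Second-order regret bound).** *At every information set and for every distribution $\zeta$,*
$$\sum_t\langle f^t,\zeta-\sigma^t\rangle+\frac18\sum_tr_t^2\le1+n^{O(1)}\Theta.$$

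**Lemma B.2 (Second variation).** $\Theta\lesssim\eta^2+\eta^3M$.

### B.3 Proof of Lemma B.1

Fix $t$ and put $W=50n$. Choose an action $a_0$ with $\bar\sigma_{a_0}^t\ge1/n$. By (6), $a_0\in S^u$ whenever $|u-t|\le W+1$. Let $\psi_a^u=f_a^u-f_{a_0}^u$. Lemma B.5(a) gives $\psi_a^u\le2r_u$ throughout this window.

The vector $b^t=\bar\sigma^{t+1}-\sigma^t$ sums to zero. Each action $a$ in its support lies in $S^s$ for some $s\in\{t-1,t\}$, so $\psi_a^s\ge-2r_s$. Consequently,
$$\psi_a^{s+W}-\psi_a^s\le2(r_{s+W}+r_s),\qquad\psi_a^s-\psi_a^{s-W}\ge-2(r_s+r_{s-W}).$$
Each left side is a sum of $W$ first differences. Each of these is within $2H_t$ of $\Delta\psi_a^t$, where $H_t=\sum_{|u-t|\le W}\|\Delta^2f^u\|$. Therefore
$$|\Delta\psi_a^t|\le\frac2W(r_{s-W}+r_s+r_{s+W})+2H_t.$$
Since $\langle\Delta f^t,b^t\rangle=\sum_a\Delta\psi_a^tb_a^t$, Young's inequality gives
$$\sum_t\langle\Delta f^t,b^t\rangle\le\frac14\sum_t\|b^t\|^2+\frac{144n}{W^2}\sum_tr_t^2+8n\sum_tH_t^2.$$
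Here $144n/W^2\le1/24$ and $\sum_tH_t^2\lesssim\Theta$. Also $\frac14\|b^t\|^2+\frac12\|e^t\|^2\ge r_t^2/6$. Summing (7) proves the lemma. □

### B.4 Proof of Lemma B.2

We first bound the variation of the realization plans. The product rule gives
$$\Delta Z_{Ia}^t=\sigma_{Ia}^t\Delta Z_I^t+Z_I^{t-1}\Delta\sigma_{Ia}^t,$$
$$\Delta^2Z_{Ia}^t=\sigma_{Ia}^t\Delta^2Z_I^t+2\Delta\sigma_{Ia}^t\Delta Z_I^{t-1}+Z_I^{t-2}\Delta^2\sigma_{Ia}^t.$$
Unrolling the first identity and using Lemma B.5(b),
$$\|\Delta Z^t\|\lesssim\sum_I\bigl(Z_I^{t-1}r_{I,t-1}+Z_I^{t-2}r_{I,t-2}\bigr)+\eta\|\Delta Z^{t-1}\|.$$
Square, sum, and absorb the last term. Since $\ell$ is affine and the truncation has only two endpoints,
$$\sum_t\|\Delta Z^t\|^2\lesssim M,\qquad\Gamma\lesssim\eta^2(1+M).\tag{10}$$

Now multiply (12) of Lemma B.5 by $(Z_I^{t-2})^2$ and sum over $t$. After an index shift, the difference of squares contributes
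$$\sum_t\bigl((Z_I^t)^2-(Z_I^{t-2})^2\bigr)r_{I,t}^2\le2n\eta\sum_t|Z_I^t-Z_I^{t-2}|\,Z_I^tr_{I,t}\lesssim\eta M.$$
By Cauchy–Schwarz and Lemma B.3, the other terms contribute $\lesssim\sqrt{M\Gamma}+\Gamma\lesssim\eta(1+M)$. Lemma B.5(b) gives $\|\Delta^2\sigma_I^t\|\le\|c_I^{t-1}\|+2\beta_t$. Unrolling the second product identity therefore yields $\sum_t\|\Delta^2Z^t\|^2\lesssim\eta(1+M)$. Hence
$$\sum_t\|\Delta^2g^t\|^2\lesssim\eta^2+\eta^3M.\tag{11}$$

We next turn to the counterfactual values. Differencing (5) twice gives
$$\Delta^2f_{Ia}^t=\Delta^2g_{Ia}^t+\sum_{J\in\mathcal C(Ia)}\Bigl[\langle\sigma_J^t,\Delta^2f_J^t\rangle+2\langle\Delta\sigma_J^t,\Delta f_J^{t-1}\rangle+\langle\Delta^2\sigma_J^t,f_J^{t-2}\rangle\Bigr].$$
Unroll this recursion and substitute $\Delta^2\sigma^t=2b^{t-1}-b^{t-2}-c^{t-1}$. The terms containing $b$ or $\Delta f$ are $\lesssim\eta\beta_t$, as is the cost of replacing $f^{t-2}$ by $f^{t-1}$. Lemma B.5(c) then gives
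$$\|\Delta^2f^t\|\lesssim\|\Delta^2g^t\|+\eta\beta_t+\sum_Jr_{J,t-2}\|c_J^{t-1}\|.$$
For $x,y,\beta\ge0$ with $y\le x+\beta$, we have $x^2(x^2-y^2)\le x^4-y^4+2y^3\beta$. Apply this to (12) with $x=r_{t-2}$ and $y=r_t$. The fourth powers telescope, so at every information set
$$\sum_tr_{t-2}^2\|c^{t-1}\|^2\le\sum_t\bigl[2r_t^3\beta_t+4r_{t-2}^2(r_{t-2}+\beta_t)\beta_t\bigr]\lesssim\eta\sum_t(r_t^4+\beta_t^2)\lesssim\eta\Gamma.$$
The last step is Lemma B.3. Together with (10) and (11), this proves the lemma. □

**Lemma B.3 (First variation).** $\sum_t\varphi_t^2+\sum_{t,I}r_{I,t}^4\lesssim\Gamma$.

### B.5 Proof of Lemma B.3

Let $\alpha_t=\|\Delta g^t\|+\varphi_t^2$ and $A_t=\sup_{L\ge1}\frac1L\sum_{u=t-L+1}^t\alpha_u$. The one-sided maximal inequality of Hardy & Littlewood (1930) states that $\sum_tA_t^2\le4\sum_t\alpha_t^2$. By Lemma B.4 and $\varphi_t\lesssim\eta$,
$$\sum_{t,I}r_{I,t}^4\lesssim\Gamma+\eta^2\sum_t\varphi_t^2.$$
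Differencing (5) once, unrolling, and applying Lemma B.5(b) and (c) gives
$$\varphi_t\lesssim\|\Delta g^t\|+\sum_J|\langle\Delta\sigma_J^t,f_J^{t-1}\rangle|\lesssim\|\Delta g^t\|+\sum_J(r_{J,t-2}+\beta_t)^2.$$
Hence $\sum_t\varphi_t^2\lesssim\Gamma+\eta^2\sum_t\varphi_t^2$. Absorbing the last term proves both bounds. □

**Lemma B.4 (Speed bound).** *For every $I$ and $t$, we have $r_{I,t}^2\lesssim A_t$.*

### B.6 Proof of Lemma B.4

Fix $t$ and an integer $L\ge1$. Put $\varepsilon=1/L+\sum_{u=t-2L}^t\alpha_u$. It suffices to show that $r_{I,t}\lesssim\varepsilon$. Indeed, $A_t\le1$, so $L=\lceil A_t^{-1/2}\rceil$ gives $\varepsilon\le7\sqrt{A_t}$. If $A_t=0$, let $L\to\infty$.

We first show that all values settle. Define the optimal values for the frozen payoffs $g^t$ by
$$Q_{Ia}=g_{Ia}^t+\sum_{J\in\mathcal C(Ia)}V_J,\qquad V_I=\max_aQ_{Ia}.$$
Let $\gamma_I^u=V_I-\langle\sigma_I^u,f_I^u\rangle$. By (5),
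$$f_{Ia}^u=Q_{Ia}+(g^u-g^t)_{Ia}-\sum_{J\in\mathcal C(Ia)}\gamma_J^u.$$
On $[t-2L,t]$ we have $\|g^u-g^t\|\le\varepsilon$. Averaging the display over $\sigma_I^u$ and unrolling gives $-\gamma_I^u\lesssim\varepsilon$. For an action $a$ maximizing $Q_{Ia}$, the display also gives
$$\gamma_I^u\le\varepsilon+\bigl(f_{Ia}^u-\langle\sigma_I^u,f_I^u\rangle\bigr)+\sum_{J\in\mathcal C(Ia)}\gamma_J^u.$$
By (7), the middle term sums to at most $1+\varepsilon\le2L\varepsilon$ over $[t-2L,t-L)$. After unrolling, the average of $\gamma_I^u$ on this interval is $\lesssim\varepsilon$. So $\gamma_I^u\lesssim\varepsilon$ at some time in the interval.

Next, $-\Delta\gamma_I^u=\langle\sigma_I^u,\Delta f_I^u\rangle+\langle\Delta\sigma_I^u,f_I^{u-1}\rangle$. Unrolling with (5) and the lower bound in Lemma B.5(c) gives $\Delta\gamma_I^u\lesssim\alpha_u+\alpha_{u-1}$. Therefore $|\gamma_I^u|\lesssim\varepsilon$ on all of $[t-L,t]$. On that interval, $\|f_I^u-Q_I\|_\infty\le\varepsilon'$ for some $\varepsilon'$ with $1/L\le\varepsilon'\lesssim\varepsilon$.

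We now show that the bad actions $\mathcal B=\{a:Q_{Ia}\le V_I-4n\varepsilon'\}$ leave the support. Consider a step $u\in[t-L,t)$ after which $\bar\sigma^{u+1}$ gives $\mathcal B$ positive mass. Let $\tau$ be its threshold from Lemma B.5(a).

- If $\tau\ge V_I-(4n-2)\varepsilon'$, each action in $\mathcal B\cap S^u$ loses at least $\varepsilon'$, and no action in $\mathcal B$ gains mass.
- Otherwise, a best action gains at least $(4n-3)\varepsilon'$, and each other action outside $\mathcal B$ loses at most $3\varepsilon'$.

In both cases the step reduced the mass of $\mathcal B$ by at least $\varepsilon'$. Since $L\varepsilon'\ge1$, the distribution $\bar\sigma^t$ gives $\mathcal B$ no mass. Thus $d_a^t<0$ only for actions with $\max f^t-f_a^t\lesssim\varepsilon$. Projection optimality gives $r_t^2\le\langle f^t,d^t\rangle\lesssim\varepsilon r_t$. □

**Lemma B.5 (Projection facts).** *At every information set, the following hold.*

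*(a) There is a threshold $\tau$ with $d_a^t\ge f_a^t-\tau$ for all $a$, with equality on $S^t$. Every $a\in S^t$ has $\max f^t-f_a^t\le2r_t$. Moreover, $\operatorname{supp}\sigma^{t+1}\subseteq S^t$.*

*(b) We have $r_t\le r_{t-1}+\varphi_t$, $\|\Delta\sigma^t\|\le2r_{t-1}+r_{t-2}$, $\Delta^2\sigma^t=2b^{t-1}-b^{t-2}-c^{t-1}$, and*
$$\|c^{t-1}\|^2\le r_{t-2}^2-r_t^2+4(r_{t-2}+\beta_t)\beta_t.\tag{12}$$

*(c) We have $\langle\Delta\sigma^t,f^{t-1}\rangle\ge-\varphi_{t-1}^2/4$. For $y\in\{\Delta\sigma^t,c^{t-1}\}$, we have $|\langle y,f^{t-1}\rangle|\lesssim(r_{t-2}+\beta_t)\|y\|$.*

### B.7 Proof of Lemma B.5

(a) Simplex projection has the form $\bar\sigma_a^{t+1}=(\bar\sigma_a^t+f_a^t-\tau)_+$. This gives the first two claims, and also $f_a^t\le\tau$ for $a\notin S^t$. Since
$$\sum_{a\in S^t}(\bar\sigma_a^{t+1}+f_a^t-\tau)=1+\sum_{a\in S^t}d_a^t\ge1,$$
the threshold of the second projection is at least $\tau$. Hence $\sigma^{t+1}$ vanishes outside $S^t$.

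(b) The first three claims follow from (6) and $\Delta\sigma^t=b^{t-1}+e^t$. For (12), combine $\|c^{t-1}\|^2\le r_{t-1}^2-\|e^t\|^2$ with $r_t^2-\|e^t\|^2\le2r_t\varphi_t$ and $r_{t-1}^2-r_{t-2}^2\le2r_{t-1}\varphi_{t-1}$.

(c) Optimality of $\sigma^t$, tested against $\sigma^{t-1}$, gives $\langle f^{t-1},\Delta\sigma^t\rangle\ge\langle e^t,e^t+b^{t-1}\rangle\ge-\|b^{t-1}\|^2/4$. Both choices of $y$ sum to zero and are supported on $S^{t-2}\cup S^{t-1}$. On this set, (a) and (b) give $\max f^{t-1}-f_a^{t-1}\le2(r_{t-2}+\beta_t)$. □

## C PROOFS FOR THEOREM 6.3

### C.1 The Construction

**Games from skew forms.** Give each player a copy of a forest of $\nu$ binary decisions, in which children follow action $1$. Identify a decision $u$ with its probability of action $1$, and let $R_u$ be the product of its ancestors. In this appendix, $\sigma$ denotes one player's strategy. For affine functions $a,b$ of the products $R_uu$, set
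$$(a\wedge b)(\sigma,\sigma')=a(\sigma)b(\sigma')-b(\sigma)a(\sigma').$$
Let $B$ be a sum of such terms. The following game has $U=(2/\eta)B$.

Chance draws a pair $(u,u')$ of decisions uniformly. Player 1 acts along the path to $u$ and stops at the first action $0$. Player 2 does the same for $u'$. A player sees only which decision is being asked, so recall is perfect. The two paths are completed independently, with probabilities $R_uu$ and $R_{u'}u'$. Each monomial of $(2/\eta)B$ is paid on the corresponding completion event, scaled by $\nu^2$ or $\nu$. The game has $O(\nu^4)$ histories.

From a symmetric start, the players remain identical, and (4) becomes
$$\bar u^{t+1}=[\bar u^t+f_u^t],\qquad u^{t+1}=[\bar u^{t+1}+f_u^t].\tag{13}$$
Here $[\cdot]$ clips to $[0,1]$, and each term $a\wedge b$ contributes $(b\,\partial_ua-a\,\partial_ub)/R_u$ to the *force* $f_u$. The division is a division of polynomials. The performance-difference identity reads
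$$B(\zeta,\sigma)=\sum_uR_u(\zeta)f_u(\sigma)(\zeta_u-\sigma_u).\tag{14}$$

**Parameters.** Let $N$ be a large integer. All asymptotics refer to $N\to\infty$. Set
$$k=\lceil\log_2(N^3\log^4N)\rceil,\qquad P=2^kN,\qquad j_0=\lceil2\log_2k\rceil,\qquad\epsilon_j=100\cdot2^{\max\{j,j_0\}}/P.$$
Then $\sum_{j\le k}\epsilon_j=O(1/N)$. The period will be $P$, and $|t|_P$ denotes the distance from $t$ to $P\mathbb Z$.

**The chain.** For $j=1,\dots,k$, take decisions $p_j,q_j$ with reach $R_j=p_1\cdots p_{j-1}$. Write $w_j=(p_j-\frac12)+\mathrm i(q_j-\frac12)$, and use the real inner product on $\mathbb C$. For $\kappa_j>0$ and $s_j\in\mathbb C$, let
$$B_1=\sum_j\kappa_jR_j(q_j-\tfrac12)\wedge R_j(p_j-\tfrac12)+\frac1P\sum_{j>j_0}R_j\langle s_j,w_j+\tfrac12\rangle\wedge1.$$
Each term of the first sum exerts no force on its ancestors. So the force of $B_1$ on $w_j$ is
$$F_j=\mathrm i\kappa_jR_jw_j+\mathbf 1_{j>j_0}\frac{s_j}P+V_j,\qquad V_j=\frac1P\sum_{l>\max\{j,j_0\}}p_{j+1}\cdots p_{l-1}\langle s_l,w_l+\tfrac12\rangle.$$

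**Lemma C.1 (Periodic chain).** *At times $t\equiv0\pmod P$, add to $F_j$ the impulse $s_j$ for $j\le j_0$, and the impulse $\iota=-(1-\mathrm i)/(4\pi N^3)$ for $j=k$. Call the total force $f_j^t$. For suitable $\kappa_j,s_j$, (13) has a $P$-periodic solution with $|w_j^t|,|\bar w_j^t|<1/2$. With $\phi_j^t=\kappa_j\sum_{0\le\tau<t}R_j^\tau$, it satisfies the following for $0\le t\le P$.*

*(i) $\kappa_j=(1+o(1))\pi2^j/P$, $\phi_j^P=2\pi$, and $|s_j|\le2\epsilon_j$.*

*(ii) Both $w_j^t$ and $\bar w_j^t$ are within $15\epsilon_j$ of $\frac12e^{\mathrm i\phi_j^t}$. Also $|f_j^t|\le4\epsilon_j$ and $\sum_{0\le t<P}|f_j^t|\le4$.*

*(iii) $\phi_j^{P/2}=\pi+O(k^2/N)$, and $|\cos(\phi_j^t/2)|\le2^{-j}P/|t|_P+o(1)$.*

**The trigger.** The game must generate these impulses itself. Write $\kappa=\kappa_k$ and $R=R_k$. Add a root decision $c$ with one child $x$, and let
$$B_2=cx\wedge\Bigl(\frac4P-\beta\kappa R\Bigr)+c\wedge\Bigl(\beta^2\kappa R\langle1-\mathrm i,w_k-w_k^0\rangle-\frac1\gamma\sum_{j\le j_0}R_j\langle s_j,w_j-w_j^0\rangle-\theta\Bigr),$$
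where the constants $w_j^0$ come from Lemma C.1.

**Lemma C.2 (Self-sustained orbit).** *There are $\beta=(1+o(1))/\pi$, $\gamma=(1+o(1))/(4N^2)$, and $\theta=(\frac32+o(1))\gamma$ for which the chain solution extends to a $P$-periodic solution for $B_1+B_2$. It has $c^0=\gamma$, $f_c^0\le-\gamma$, and $c^t=0$ for $t\not\equiv0$. On $[P/2,7P/8]$, it has $x^t=\bar x^t=1$, $\bar c^t=0$, and $\kappa R^t=o(1/P)$. At any strategy with $\kappa R=O(1/P)$, the force on $c$ is $-\theta+o(N^{-2})$.*

**Lemma C.3 (Uniform start).** *One can add $O(k^2)$ root decisions and a sum $B_3$ of wedge terms with the following properties. Each term has an added decision as one factor and has coefficients $O(k^5/N)$. The force on every added decision is negative at every strategy. After at most $N$ steps from the uniform profile, the added decisions are zero, and the chain and $c$ follow a time shift of the periodic solution. After finitely many further steps, so does $x$.*

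### C.2 Proof of Theorem 6.3

It suffices to treat $\eta$ below an absolute constant $\eta_0$. For larger $\eta$, multiply the payoffs of the game for $\eta_0$ by $\eta_0/\eta$ and increase $K$.

Take $B=B_1+B_2+B_3$. The game has $k^{O(1)}$ histories and payoffs bounded by $k^{O(1)}/(\eta N)$. Choose $N=\lceil\Lambda^{K_0}/\eta\rceil$, with $K_0$ an absolute constant large enough to put the payoffs in $[-1,1]$. Then $k=O(\Lambda)$. The run is eventually periodic by Lemma C.3.

**Last iterate.** At phase $t=0$, Lemma C.1 gives $R=1-o(1)$, $q_k=\frac12+o(1)$, and $f_{q_k}=(\frac12+o(1))\kappa$. By (14), switching to $q_k=1$ gains $\Omega(\kappa/\eta)=\Lambda^{-O(1)}$.

**Average.** Let $\zeta$ set all root decisions to zero. On the orbit, (14) gives
$$B(\zeta,\sigma^t)=-\bigl\langle f_1^t,\tfrac{1+\mathrm i}2+w_1^t\bigr\rangle-c^tf_c^t.$$
Over one period, $\sum f_1^t=0$ and $-\sum\langle f_1^t,\bar w_1^t\rangle=\frac12\sum|f_1^t|^2$. Since $w_1^t=\bar w_1^t+f_1^{t-1}$, each period contributes at least
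$$\gamma^2-\tfrac12\sum|f_1^t|^2\ge\gamma^2-8\epsilon_1\ge\gamma^2/2.$$
Here we used $\epsilon_1=O(k^2/P)=o(N^{-4})$. The initial steps and an incomplete period contribute at least $-k^{O(1)}$. Both players can deviate to $\zeta$, so
$$\operatorname{Expl}(\widehat Z^T)\ge\frac{2\gamma^2}{\eta P}-\frac{k^{O(1)}}{\eta T}.$$
The first term is $\eta^7\Lambda^{-O(1)}$, which proves the claim.

**Margin.** Define a strategy $\zeta$ by setting $c$, $x$, and all added decisions to zero and solving $F_j=0$ for all $j$. The imaginary parts determine the $p_j$ from the top down. Inductively, $P\kappa_jR_j\ge1$ and $|p_j-\frac12|\le2\epsilon_j$, so $R_j=(1+o(1))2^{1-j}$. The real parts then determine $q_j=\frac12+O(1/N)$ from the bottom up.

By (14) and Lemmas C.2 and C.3, $B(\sigma,\zeta)\le-\gamma\,c(\sigma)$ for every $\sigma$. The only information sets with reach below $2^{-k}$ under $\zeta$ are the two copies of $x$, whose reach under $\sigma$ is $c(\sigma)$. Thus $(\zeta,\zeta)$ satisfies (3) with $\rho=2^{-k}=\eta^3\Lambda^{-O(1)}$ and $\delta=2\gamma/\eta=\eta\Lambda^{-O(1)}$. □

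### C.3 Proof of Lemma C.1

Let $\chi_j^t=1/P$ for $j>j_0$, and $\chi_j^t=\mathbf 1_{t\equiv0}$ for $j\le j_0$. Let $\mathcal K$ be the compact convex set of $P$-periodic complex arrays $E$ with $\sum_{0\le t<P}|E_j^t|\le\epsilon_j$ for each $j$.

Given $E\in\mathcal K$, construct the levels in increasing order. Set $\kappa_j=2\pi/\sum_{0\le t<P}R_j^t$ and $\omega_j^t=\kappa_jR_j^t$. Define
$$\bar w_j^0=\tfrac12-8\epsilon_j,\qquad\bar w_j^{t+1}=e^{\mathrm i\omega_j^t}\bar w_j^t+\chi_j^ts_j+E_j^t,\qquad s_j=-\frac{\sum_{0\le t<P}e^{-\mathrm i\phi_j^{t+1}}E_j^t}{\sum_{0\le t<P}e^{-\mathrm i\phi_j^{t+1}}\chi_j^t}.$$
This choice of $s_j$ gives $\bar w_j^P=\bar w_j^0$. Extend periodically, and put $f_j^t=\bar w_j^{t+1}-\bar w_j^t$ and $w_j^t=\bar w_j^t+f_j^{t-1}$.

**Estimates.** Let $h(\phi)=\phi+\sin\phi$, with iterates $h^m$. We prove (i)–(iii) by induction, together with
$$|\phi_j^t-h^{j-1}(2\pi t/P)|=O\Bigl(\sum_{l<j}2^{j-l}\epsilon_l\Bigr)=O(k^2/N).\tag{15}$$
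For $j=1$, (15) and the value of $\kappa_1$ are immediate.

The map $h$ is increasing, fixes $\pi$, and is symmetric about $\pi$. Convexity of the tangent gives $\tan(h(\phi)/2)\ge2\tan(\phi/2)$ on $[0,\pi)$. Hence $|\cos(h^m(\phi)/2)|\le2^{1-m}/\phi$ on $(0,\pi]$, and (15) implies (iii).

Call $t$ *$j$-active* if $|t|_P<40\cdot2^{-j}P$. At most a fraction $80\cdot2^{-j}$ of times are $j$-active. At all other times, $|\cos(\phi_j^t/2)|\le1/40+o(1)$. So the denominator of $s_j$ is within $1/2$ of $-1$ for $j>j_0$. For $j\le j_0$, it has modulus one. Therefore $|s_j|\le2\epsilon_j$, and
$$|\bar w_j^t-(\tfrac12-8\epsilon_j)e^{\mathrm i\phi_j^t}|\le3\epsilon_j,\qquad|f_j^t|\le\tfrac12\omega_j^t+\chi_j^t|s_j|+|E_j^t|.$$
Since $\omega_j^t\le\kappa_j\le\epsilon_j/25$, this proves (ii) and $|w_j^t|,|\bar w_j^t|<1/2$.

By (ii) and a Riemann sum of mesh at most $\kappa_j$,
$$2\sum_{0\le\tau<t}\omega_j^\tau p_j^\tau=h(\phi_j^t)+O(\epsilon_j).$$
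Taking $t=P$ gives $\kappa_{j+1}/\kappa_j=2+O(\epsilon_j)$. It follows that $\phi_{j+1}^t=h(\phi_j^t)+O(\epsilon_j)$. Since $h$ is $2$-Lipschitz and $\sum_j\epsilon_j=o(1)$, the induction is complete.

**Fixed point.** Define
$$\widehat E_j^t=\mathrm i\omega_j^tw_j^t-(e^{\mathrm i\omega_j^t}-1)\bar w_j^t+V_j^t+\iota\mathbf 1_{j=k,\,t\equiv0}.$$
The map $E\mapsto\widehat E$ is continuous, and at a fixed point $f_j^t$ is exactly the required force. By Brouwer's theorem, it remains to show that $\widehat E\in\mathcal K$.

The first two terms together have modulus at most $\kappa_j|f_j^{t-1}|+(\omega_j^t)^2/4$. Over a period this sums to at most $6\kappa_j\le0.24\epsilon_j$. Also $|\iota|=o(\epsilon_k)$.

For $V_j$, note that $p_m\le|w_m+\frac12|\le1$, and that $|w_m+\frac12|\le1/20$ at times that are not $m$-active. Classify each time by the largest $m\in(j,l]$ for which it is $m$-active, if there is one. This gives
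$$\frac1P\sum_{0\le t<P}\prod_{m=j+1}^l|w_m^t+\tfrac12|\le20^{j-l}+\sum_{m=j+1}^l80\cdot2^{-m}20^{m-l}\le20^{j-l}+90\cdot2^{-l}.$$
Using $\epsilon_l\le2^{l-j}\epsilon_j$ and $\epsilon_j\ge k^2/P$,
$$\sum_{0\le t<P}|V_j^t|\le\sum_{l>\max\{j,j_0\}}2\epsilon_l\bigl(20^{j-l}+90\cdot2^{-l}\bigr)\le\tfrac29\epsilon_j+O(k/P)=(\tfrac29+o(1))\epsilon_j.$$
The three contributions total less than $\epsilon_j$. □

### C.4 Proof of Lemma C.2

Write $\phi=\phi_k$ and $\omega=\kappa R$, and note that $\kappa=(1+o(1))\pi/N$. Lemma C.1 has three consequences.

- For bounded $|t|_P$, we have $R^t=1-O(1/N)$ and $f_k^t=\mathrm i\kappa/2+O(N^{-2})$.
- For $|t|_P\ge P/8$, we have $p_j^t\le1/20$ for all $j\ge9$, so $\omega^t=o(1/P)$.
- If $0\le t\le P$ and $\phi^t\ge4$, then $P-t=O(N)$.

**The decision $x$.** Its force is $4/P-\beta\omega^t$. Choose
$$\beta=\min_{P/2\le\tau<P}\frac{1+4(P-\tau)/P}{2\pi-\phi^\tau}.$$
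We have $\phi^\tau\ge\pi-o(1)$ in this range, and $\phi^\tau=\pi+o(1)$ at $\tau=P-\lceil\sqrt{NP}\rceil$. Hence $\beta=(1+o(1))/\pi$, and a minimizer $\tau_*$ has $\phi^{\tau_*}<4$. Let $A(\tau,t)=4(t-\tau)/P-\beta(\phi^t-\phi^\tau)$ be the cumulative force. Then $A(\tau,P)\ge-1$ on $[P/2,P]$, with equality at $\tau_*$.

Start from $\bar x^0=0$. The force is $(4-o(1))/P$ on $[P/8,7P/8]$, so $x=\bar x=1$ on $[P/2,7P/8]$. For $P/2\le t\le P$, clipping at one gives
$$\bar x^t=1+\min_{P/2\le\tau\le t}A(\tau,t),$$
provided that the right side stays nonnegative. If $\phi^t<4$, this holds because $\beta(4-\pi+o(1))<1$. If $\phi^t\ge4$ and $t<P$, it holds because $A(t,P)\le O(N/P)-\beta\omega^{P-1}<0$.

It follows that $\bar x^t=-A(t,P)$ for $t\ge\tau_*$. In particular $\bar x^P=0$, so $x$ extends periodically with $x^0=0$. Moreover,
$$x^t/\beta=2\pi-\phi^t+O(1/N)\ \text{ if }\phi^t\ge4,\qquad x^t/\beta=\kappa(-1-t)_++O(N^{-2})\ \text{ for bounded }t.$$

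**The corner.** Let $\psi^t=-x^t/\beta+\langle1-\mathrm i,w_k^t-w_k^0\rangle$. For bounded $t$,
$$\psi^t=\tfrac\kappa2\bigl(1-|t+1|\bigr)+O(N^{-2}).$$
For all $t\in[0,P]$,
$$\psi^t=-x^t/\beta-\tfrac12(1-\cos\phi^t+\sin\phi^t)+O(1/N).$$
On $[0,4]$, the function $1-\cos\phi+\sin\phi$ is at least a positive multiple of $\phi$. For $\phi^t\ge4$, the last display is at most $-(2\pi-\phi^t)/2+O(1/N)$. So $\psi^t<0$ once $|t|_P$ exceeds a large absolute constant. Altogether, $\psi^{-1}=(\frac12+o(1))\kappa$, and $\psi^t\le o(\kappa)$ for all $t\not\equiv-1$.

**The decision $c$.** Put $\gamma=1/(4\pi N^3\beta^2\kappa)=(1+o(1))/(4N^2)$. Then
$$\frac1\gamma\sum_{j\le j_0}|s_j|=O\Bigl(\frac{N^2k^2\log k}P\Bigr)=o(N^{-2}).$$
This proves the last assertion of the lemma. It also shows that along the orbit
$$f_c^t=\beta^2\kappa R^t\psi^t-\theta+o(N^{-2}).$$
At $t=-1$ the first term is $(2+o(1))\gamma$. Choose $\theta$ so that $f_c^{-1}=\gamma/2$ exactly. Then $\theta=(\frac32+o(1))\gamma$, and $f_c^t\le-\gamma$ for all $t\not\equiv-1$. By (13), $\bar c^0=\gamma/2$ and $c^0=\gamma$, and both sequences vanish at all other phases.

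When $c=0$, the term $B_2$ exerts no force on the chain. At $t=0$, we have $cx=0$, and all derivatives through the factors $R_j$ vanish because $w_j=w_j^0$. What remains is the force $s_j$ on $w_j$ for $j\le j_0$, and the force $-\gamma\beta^2\kappa(1-\mathrm i)=\iota$ on $w_k$. These are exactly the impulses of Lemma C.1. □

### C.5 Proof of Lemma C.3

Let $u$ range over the chain decisions, and set $p_j^\circ=0$ and $q_j^\circ=1/2$. Let $\bar u_*$ and $f_{u,*}$ be the state and force of the periodic solution at time $P/2$. By Lemma C.1, $\bar u_*=u^\circ+O(k^2/N)$ and $f_{u,*}=O(1/P)$. We steer the run to these values.

Set $L=\lfloor N/k^5\rfloor$, $M_1=k^3/(NL)$, and $M_2=kL/P=o(M_1)$. Add root decisions $c',y_1,y_2$, together with $k^2$ identical copies of a root decision $y_0$. For parameters $|m_{r,u}|\le M_r$, define
$$\ell_0=\frac2L-\frac{c+c'+\sum_jR_jp_j}{(k+2)L},\qquad\ell_r=\frac1{2L+2r-1}+\sum_um_{r,u}R_u(u-u^\circ)\quad(r=1,2),$$
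$$B_3=c'\wedge\bigl(\beta^2\kappa R(q_k-1)-\theta\bigr)+\sum_{\text{copies}}\ell_0\wedge y_0+\ell_1\wedge y_1+\ell_2\wedge y_2.$$
Every added decision has negative force at every strategy. All decisions start at $1/2$.

**Timers.** Since $1/L\le\ell_0\le2/L$, we have $y_0^t\ge1/4$ for $t\le L/10$, and $y_0^t=0$ for $t\ge L/2$. Since $kM_1L=o(1/L)$,
$$y_r^t=\frac{\bigl(L+r-\frac32-t+o(1)\bigr)_+}{2L+2r-1}\qquad(1\le t\le L+1,\ r=1,2).$$
Thus $y_1^t>0$ exactly for $t<L$, and $y_2^t>0$ exactly for $t\le L$. All their positive values are at least $1/(5L)$, and $y_2^t\le4y_1^t$ for $t<L$.

**Approach.** For $t\le L/10$, the copies of $y_0$ exert force at most $-k/(5L)$ on each of $c,c',p_1,\dots,p_k$. All other forces on these decisions are $O(1/N)$. So they stay at most $1/2$, and both of their sequences reach zero by time $L/10$.

While all $p_j\le1/2$, we have $\kappa_jR_j=O(1/P)$. Apart from their common push by $y_0$, both $c$ and $c'$ then have force $-\theta+o(N^{-2})$. Hence they remain zero after time $L/10$, and $|c-c'|=o(1/N)$ before it. Their combined force on $q_k$ is $\beta^2\kappa(c-c')=o(N^{-2})$. So, excluding the terms with $y_1,y_2$, the force on each $q_j$ is $O(N^{-2})$.

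After time $L/10$, the force on each chain decision, again excluding these terms, is $O(1/P)$ plus a nonpositive push on the $p_j$. That push ends by time $L/2$. Therefore $|u-u^\circ|=O(kM_1L)=o(1/k)$ on $[L/10,L]$, which in particular maintains $p_j\le1/2$. On this interval, the terms with $y_1,y_2$ exert on $u$ the force
$$y_1^t\bigl(m_{1,u}+o(M_1)\bigr)+y_2^t\bigl(m_{2,u}+o(M_2)\bigr).$$
For the leaves $q_j$, this formula holds at all times and without the error terms.

**Exact landing.** Consider the equations $\bar u^L-\bar u_*=0$ and $f_u^L-f_{u,*}=0$. Their left sides are continuous in $m$.

- If $m_{1,u}=M_1$, then $\bar u^L\ge u^\circ+\Omega(k^3/N)>\bar u_*$.
- If $m_{1,u}=-M_1$, then $\bar u^L=0$ for $u=p_j$, and $\bar u^L\le u^\circ-\Omega(k^3/N)$ for $u=q_j$. In both cases $\bar u^L<\bar u_*$.
- If $m_{2,u}=\pm M_2$, then $\pm f_u^L\ge\Omega(k/P)$, so $f_u^L-f_{u,*}$ has the sign of $m_{2,u}$.

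The Poincaré–Miranda theorem (Kulpa, 1997) states that a continuous map from a box in $\mathbb R^d$ to $\mathbb R^d$ has a zero if each component takes opposite signs on the corresponding pair of faces. Hence some $m$ solves all the equations. By (13), both chain sequences at time $L+1$ equal those of the periodic solution at time $P/2+1$. Also $c=\bar c=0$, and from then on the added decisions are played with probability zero and exert no force.

Only $x$ may still differ from the periodic solution. Until phase $7P/8$, the force on $c$ is negative for every value of $x$, so $x$ affects nothing. Its own force is $(4-o(1))/P$, so it reaches $1$ before that phase. It then agrees with the periodic solution forever. □
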